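\documentclass[letterpaper,10pt,conference]{ieeeconf}

\usepackage{enumerate}
\usepackage{times}
\usepackage{amsmath,amssymb}

\newcommand{\setU}{\mathbb{U}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\id}{\mathrm{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PWM}{\mathbb{PWM}}
\newcommand{\AI}{A_{\mathrm{I}}}
\newcommand{\AII}{A_{\mathrm{II}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{cor}{Corollary}

\title{\LARGE \bf
A short proof of large-signal stability for\\
semi-quasi-Z-source inverters with linear resistive load}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
The semi-quasi-Z-source inverter alternates between two modes, neither of which is asymptotically stable. For continuous conduction and a linear resistive load, Haimovich, Middleton and De Nicol\'o proved that its averaged and switched models are nevertheless exponentially input-to-state stable. Their assumptions are that the duty cycle is bounded away from $0$ and $1$ and, for the switched model, that the PWM period is less than $\pi\sqrt{L_1C_1}$. We give short, self-contained proofs of both theorems in full. For the switched model, we write the flow of one mode as a convex combination of a rank-one projection and a map that does not increase energy. The triangle inequality then gives one explicit contraction factor for all admissible PWM periods. For the averaged model, we verify the original Lyapunov functions by the product rule and one discriminant.
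\end{abstract}

\section{Introduction}
\label{sec:intro}

The semi-quasi-Z-source inverter of Cao et al.\ \cite{cao} is a circuit with two switches, two inductors and two capacitors, designed for single-phase photovoltaic systems. It produces a sinusoid by sweeping its duty cycle over a wide range, so its stability cannot be decided by linearizing about one operating point. The stored energy is a natural Lyapunov function, but a weak one, because only the load dissipates.

Haimovich, Middleton and De Nicol\'o \cite{hmd} settled the question for continuous conduction mode (CCM) and a linear resistive load. They proved uniform exponential stability, input-to-state stability (ISS) and ultimate boundedness, for duty cycles bounded away from $0$ and $1$. One theorem treats the averaged model. The other treats the switched model under pulse-width modulation (PWM) with a suitably limited period. Later papers considered other loads and uncontrolled conduction \cite{dhm}, or used the inverter to illustrate general criteria for nonlinear switched systems \cite{mhg,hm,mg}.

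Here we reprove the two theorems of \cite{hmd}. The main simplification concerns the switched model. Let $\Pi$ be the projection onto the current of the first inductor. We observe that the flow of Mode~I over a fixed time has the form
\[
  (1-\rho)\,\Pi+\rho N,\qquad 0<\rho<1,
\]
where $N$ does not increase energy. A passage through Modes I, II, I is thus a convex combination of four maps, none of which increases energy. In one of them Mode~II stands between two copies of $\Pi$, and that map is just a cosine times $\Pi$. This gives the contraction, with a constant. No lossless trajectory has to be followed across the switchings, and no compactness argument over switching signals is needed. For the averaged model the gain is more modest: we keep the strategy of \cite{hmd} and carry it out directly, without auxiliary results.

The splitting is modeled on Doeblin's decomposition of a Markov kernel into a rank-one kernel and a remainder; see the proof of \cite[Theorem~4.9]{lpw}. The cosine plays the same role as in the method of alternating projections \cite{bgm}. From \cite{hmd} we take the Lyapunov functions, the sampling instants, and the observation that Mode~II rotates the one direction that Mode~I leaves undamped.

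Section~\ref{sec:inverter} recalls the models and reduces the ISS estimates to a bound on the transition matrix. Sections~\ref{sec:avg} and~\ref{sec:sw} state the results and compare the proofs with earlier ones. Section~\ref{sec:concl} concludes, and the Appendix contains the three main proofs.

\textbf{Notation.} A prime denotes transposition, $e_1=[1\;0\;0\;0]'$ and $\Pi=e_1e_1'$. We write $\|\cdot\|$ for the Euclidean norm. For a positive definite $M$, we put $\|x\|_M=\sqrt{x'Mx}$ and $\kappa(M)=\lambda_{\max}(M)/\lambda_{\min}(M)$. Matrices carry the induced norms. All signals are measurable and locally bounded.

\section{Semi-quasi-Z-source inverter}
\label{sec:inverter}

\subsection{Switched and averaged models}

The inductances $L_1,L_2$, capacitances $C_1,C_2$, load resistance $R$ and input voltage $V_{\mathrm{in}}$ are arbitrary positive numbers. As in \cite{hmd}, the state is
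\[
  x=[\,i_{L_1}\;\; i_{L_2}\;\; v_{C_1}-V_{\mathrm{in}}\;\; v_{C_2}\,]',
\]
and both CCM models take the form
\begin{equation}
  \label{eq:model}
  \dot x=A(\mu(t))x+B\mu(t),
\end{equation}
with $B=2V_{\mathrm{in}}[\,1/L_1\;\;1/L_2\;\;0\;\;0\,]'$. In terms of $d=\mu+\frac12$, the unforced system $\dot x=A(\mu)x$ is
\begin{subequations}
\label{eq:free}
\begin{align}
  L_1\dot x_1&=-(1-d)x_3, \label{eq:x1}\\
  L_2\dot x_2&=d\,x_3+x_4, \label{eq:x2}\\
  C_1\dot x_3&=(1-d)x_1-d\,x_2, \label{eq:x3}\\
  C_2\dot x_4&=-x_2-x_4/R. \label{eq:x4}
\end{align}
\end{subequations}
In the averaged model, $d(t)\in[0,1]$ is the duty cycle. In the switched model, $d(t)$ is either $1$ (Mode~I) or $0$ (Mode~II), and we write $\AI=A(\frac12)$ and $\AII=A(-\frac12)$. The ISS statements concern the system with a general input,
\begin{equation}
  \label{eq:forced}
  \dot x=A(\mu(t))x+Bu(t).
\end{equation}

Let $P=\frac12\diag(L_1,L_2,C_1,C_2)$, so that $\|x\|_P^2$ is the energy. Multiplying the $i$-th equation of (\ref{eq:free}) by $x_i$ and adding, we get
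\begin{equation}
  \label{eq:energy}
  \frac{\mathrm{d}}{\mathrm{d}t}\|x\|_P^2=-\frac{x_4^2}{R}.
\end{equation}
Hence the transition matrix $\Phi$ of (\ref{eq:free}) satisfies $\|\Phi(t,s)\|_P\le1$ for $t\ge s$, whatever the signal $\mu$.

\subsection{Reduction to the unforced system}
\label{sec:reduction}

For each model we will prove a bound
\begin{equation}
  \label{eq:exp}
  \|\Phi(t,s)\|\le Ke^{-\lambda(t-s)},\qquad t\ge s\ge0,
\end{equation}
with $K,\lambda>0$ independent of the admissible signal $\mu$. The solutions of (\ref{eq:forced}) are
\[
  x(t)=\Phi(t,0)x(0)+\int_0^t\Phi(t,s)Bu(s)\,\mathrm{d}s,
\]
so (\ref{eq:exp}) implies, with $G=K\|B\|/\lambda$, that
\begin{equation}
  \label{eq:iss}
  \|x(t)\|\le Ke^{-\lambda t}\|x(0)\|+G\sup_{0\le s\le t}|u(s)|.
\end{equation}
The model (\ref{eq:model}) is the case $u=\mu$. This standard step gives parts b) and c) of both theorems below from part~a).

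\section{Averaged model stability}
\label{sec:avg}

Fix $0<\varepsilon\le\frac12$, and set $\bar\mu=\frac12-\varepsilon$ and $\setU=[-\bar\mu,\bar\mu]$. Thus $\mu\in\setU$ means $\varepsilon\le d\le1-\varepsilon$. The following is \cite[Theorem~1]{hmd}.

\begin{theorem}
\label{thm:avg}
Let $\tilde P_\xi=P+\xi H$, where
\[
  H=\begin{bmatrix}
    0&0&h_{13}&h_{14}\\
    0&0&h_{23}&h_{24}\\
    h_{13}&h_{23}&0&0\\
    h_{14}&h_{24}&0&0
  \end{bmatrix}
\]
is any matrix whose entries satisfy
\begin{subequations}
\label{eq:H}
\begin{gather}
  h_{13}<0,\qquad h_{23}<\frac{L_2(1-\varepsilon)}{L_1\varepsilon}\,h_{13},\\
  h_{14}=\frac{C_2}{2C_1}(h_{23}-h_{13}),\\
  h_{24}>\frac{C_2}{C_1}\,
  \frac{(h_{23}-h_{13})^2\bar\mu^2+h_{13}h_{23}}{-4\varepsilon h_{13}}.
\end{gather}
\end{subequations}
\begin{enumerate}[a)]
\item For each sufficiently small $\xi>0$, the matrix $\tilde P_\xi$ is positive definite and there is $\alpha(\xi)>0$ with
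\begin{equation}
  \label{eq:lmi}
  A(\mu)'\tilde P_\xi+\tilde P_\xi A(\mu)\le-\alpha(\xi)\id
  \quad\text{for all }\mu\in\setU.
\end{equation}
Hence (\ref{eq:exp}) holds, with the same $K,\lambda>0$ for all signals $\mu$ with values in $\setU$.
\item For these signals, the solutions of (\ref{eq:forced}) obey (\ref{eq:iss}).
\item For these signals, the solutions of (\ref{eq:model}) obey
\[
  \|x(t)\|\le Ke^{-\lambda t}\|x(0)\|+G\bar\mu,\qquad t\ge0.
\]
\end{enumerate}
\end{theorem}

Like the proof in \cite{hmd}, ours checks that $x'Hx$ decreases where the load dissipates nothing, that is, on $x_4=0$. In \cite{hmd}, three principal minors are computed, a perturbation lemma for Hurwitz matrices (stated without proof) is applied at the endpoints of $\setU$, and convexity covers the rest. We factor $x'Hx$ before differentiating it, which leaves one discriminant to check. Completing a square then gives (\ref{eq:lmi}) on all of $\setU$, without knowing beforehand that $A(\mu)$ is Hurwitz.

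\section{Switched model stability}
\label{sec:sw}

We use the switching signals of \cite{hmd}.

\begin{defn}
Let $0<2\epsilon\le T$. A signal $\mu:\R\to\{-\frac12,\frac12\}$ belongs to $\PWM(T,\epsilon)$ if, for each integer $k$, there is $t_k\in[kT+\epsilon,(k+1)T-\epsilon]$ such that Mode~I is active on $[kT,t_k)$ and Mode~II on $[t_k,(k+1)T)$.
\end{defn}

The decay rate will be expressed through one quantity for each mode:
\begin{equation}
  \label{eq:rho}
  \rho(\tau)=\|e^{\AI\tau}-\Pi\|_P,\qquad
  \omega=1/\sqrt{L_1C_1}.
\end{equation}

\begin{lem}
\label{lem:split}
Let $\tau>0$ and $\rho=\rho(\tau)$. Then $0<\rho<1$, and for all $a,b\ge\tau$ and $\ell\ge0$,
\begin{multline}
  \label{eq:key}
  \|e^{\AI b}e^{\AII\ell}e^{\AI a}\|_P\\
  \le 1-(1-\rho)^2\bigl(1-|\cos\omega\ell|\bigr).
\end{multline}
\end{lem}

Applying the lemma once per period gives \cite[Theorem~2]{hmd}, with formulas for the constants.

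\begin{theorem}
\label{thm:sw}
Let $0<2\epsilon\le T<\pi\sqrt{L_1C_1}$. Then
\begin{equation}
  \label{eq:gamma}
  \gamma=1-\bigl(1-\rho(\epsilon/2)\bigr)^2(1-\cos\omega\epsilon)
\end{equation}
lies in $(0,1)$. With
\[
  K=\frac{\sqrt{\kappa(P)}}{\gamma^2},\qquad
  \lambda=\frac{\log(1/\gamma)}{T},\qquad
  G=\frac{K\|B\|}{\lambda},
\]
the following hold for every $\mu\in\PWM(T,\epsilon)$.
\begin{enumerate}[a)]
\item The bound (\ref{eq:exp}) is satisfied. In particular, the solutions of (\ref{eq:free}) obey $\|x(t)\|\le Ke^{-\lambda t}\|x(0)\|$ for $t\ge0$.
\item The solutions of (\ref{eq:forced}) obey (\ref{eq:iss}).
\item The solutions of (\ref{eq:model}) obey
\[
  \|x(t)\|\le Ke^{-\lambda t}\|x(0)\|+G/2,\qquad t\ge0.
\]
\end{enumerate}
\end{theorem}

The two corollaries of \cite{hmd} follow as they do there.

\begin{cor}
Under the hypotheses of either theorem, two solutions $x,y$ of (\ref{eq:model}) with the same admissible $\mu$ satisfy $\|x(t)-y(t)\|\le Ke^{-\lambda t}\|x(0)-y(0)\|$ for $t\ge0$.
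\end{cor}
\begin{proof}
The difference $x-y$ solves (\ref{eq:free}), so (\ref{eq:exp}) applies.
\end{proof}

The proof of Theorem~\ref{thm:sw} in \cite{hmd} has three stages. The first, \cite[Lemma~1]{hmd}, finds the largest lossless invariant subspace of each mode and follows a lossless trajectory through three intervals to show that it vanishes. The second makes the resulting energy loss uniform by compactness in the switching instant. The third carries the input through a discrete-time Lyapunov argument and then estimates the state between samples. Here (\ref{eq:key}) replaces the first two stages, and Section~\ref{sec:reduction} replaces the third. All that remains of the lossless analysis is the fact that $\rho<1$, which concerns one time-invariant circuit of order three. Of Mode~II we use only (\ref{eq:energy}) and the top left entry of $e^{\AII\ell}$.

According to \cite[Remark~6.3]{mg}, the analyses of the inverter in \cite{dhm,mhg} both use what is essentially \cite[Lemma~1]{hmd}.\footnote{Our account of \cite{dhm,mhg} rests on their abstracts and on \cite{mg}.} Mancilla-Aguilar and Garc\'ia \cite{mg} reach uniform asymptotic stability by another route, an extension of the Krasovskii--LaSalle theorem. Their theory applies to far more general systems, and relies on limiting trajectories obtained from the Arzel\`a--Ascoli theorem and weak-$*$ compactness. Jouan and Naciri \cite[Theorem~4.1]{jn} obtain a rate from the norms of the individual flows over a dwell time, as we do with $\rho$. They require every mode to be asymptotically stable, whereas here $\|e^{\AI t}\|_P=\|e^{\AII t}\|_P=1$ for all $t\ge0$.

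Although (\ref{eq:key}) comes from the triangle inequality, it detects every case of strict contraction. Its right-hand side is less than $1$ unless $\omega\ell$ is a multiple of $\pi$. In that case the product sends $e_1$ to $\pm e_1$, as noted in \cite{hmd}, so its norm is $1$.

\section{Conclusions}
\label{sec:concl}

We have given elementary proofs of both stability theorems of \cite{hmd}, for the inverter in CCM with a linear resistive load and under the original restrictions on duty cycle and period. The switched result comes down to a convex splitting of the Mode~I flow. A guaranteed decay rate for the whole class $\PWM(T,\epsilon)$ can then be computed from one cosine and the norm of one $3\times3$ matrix exponential. We do not claim that this rate is optimal. The splitting uses linearity, so nonlinear loads are outside the scope of the argument.

\appendix

\section*{Proof of Theorem~\ref{thm:avg}}

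Put $p=-h_{13}$, $q=-h_{23}$ and $h=C_1h_{24}/C_2$. By (\ref{eq:H}), these numbers are positive and
\begin{equation}
  \label{eq:pqh}
  \frac{q\varepsilon}{L_2}>\frac{p(1-\varepsilon)}{L_1},\qquad
  4p\varepsilon h>pq+(p-q)^2\bar\mu^2.
\end{equation}
The function $F=\frac12x'Hx$ can be written as
\[
  F=-(px_1+qx_2)x_3+\frac{C_2}{C_1}\Bigl(\frac{p-q}{2}x_1+hx_2\Bigr)x_4.
\]
Let $\mu\in\setU$, and let $\dot F=x'HA(\mu)x$ be the derivative of $F$ along (\ref{eq:free}). At points with $x_4=0$, the product rule gives
\begin{multline*}
  -\dot F=\Bigl(\frac{qd}{L_2}-\frac{p(1-d)}{L_1}\Bigr)x_3^2\\
  +\frac{p(1-d)x_1^2-(p+q)\mu x_1x_2+(h-qd)x_2^2}{C_1}.
\end{multline*}
The coefficient of $x_3^2$ is positive by (\ref{eq:pqh}). The form in $(x_1,x_2)$ is positive definite, because $p(1-d)>0$ and, by $4d(1-d)=1-4\mu^2$ and (\ref{eq:pqh}),
\begin{multline*}
  4p(1-d)(h-qd)-(p+q)^2\mu^2\\
  =4p(1-d)h-pq-(p-q)^2\mu^2>0.
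\end{multline*}

Since $\setU$ is compact, there is $c>0$ such that $2\dot F+c\|x\|^2\le0$ whenever $x_4=0$ and $\mu\in\setU$. The remaining terms of this quadratic form contain the factor $x_4$ and have bounded coefficients. So for some $m>0$,
\[
  2\dot F+c\|x\|^2\le2m\|x\|\,|x_4|\qquad(x\in\R^4,\ \mu\in\setU).
\]
For $V_\xi=x'\tilde P_\xi x=\|x\|_P^2+2\xi F$, we use (\ref{eq:energy}) and complete the square in $|x_4|$ to get
\begin{align*}
  \dot V_\xi&\le-x_4^2/R+2\xi m\|x\|\,|x_4|-\xi c\|x\|^2\\
  &\le-(\xi c-\xi^2m^2R)\|x\|^2.
\end{align*}
For all small $\xi>0$, we have $\alpha(\xi):=\xi c-\xi^2m^2R>0$ and $\tilde P_\xi>0$. This proves (\ref{eq:lmi}). It follows that $\dot V_\xi\le-2\lambda V_\xi$ with $2\lambda=\alpha(\xi)/\lambda_{\max}(\tilde P_\xi)$, which gives (\ref{eq:exp}) with $K=\kappa(\tilde P_\xi)^{1/2}$. Parts b) and c) follow from Section~\ref{sec:reduction}, since $|\mu|\le\bar\mu$.\hfill\QED

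\section*{Proof of Lemma~\ref{lem:split}}

In Mode~I, $x_1$ is constant and does not enter the other three equations. So $e^{\AI t}$ is block diagonal, with first block $1$ and a second block acting on $\{x_1=0\}$. These blocks are orthogonal for $\|\cdot\|_P$, since $P$ is diagonal. Hence $\rho$ is the norm of the second block of $E=e^{\AI\tau}$:
\[
  \rho=\max\{\|Ex\|_P:\ x_1=0,\ \|x\|_P=1\}.
\]
It is positive because $E$ is invertible. If a Mode~I solution loses no energy on $[0,\tau]$, then on that interval $x_4\equiv0$ by (\ref{eq:energy}), so $x_2\equiv0$ by (\ref{eq:x4}), so $x_3\equiv0$ by (\ref{eq:x2}). Therefore $\rho<1$.

Let $N$ be the matrix $E$ with its second block divided by $\rho$. Then
\begin{equation}
  \label{eq:split}
  E=(1-\rho)\Pi+\rho N,\qquad \|\Pi\|_P=\|N\|_P=1.
\end{equation}
The product in (\ref{eq:key}) equals $EUE$, where
\[
  U=e^{\AI(b-\tau)}e^{\AII\ell}e^{\AI(a-\tau)}
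\]
has $\|U\|_P\le1$ by (\ref{eq:energy}). In Mode~II we have $L_1\dot x_1=-x_3$ and $C_1\dot x_3=x_1$, so the solution starting at $e_1$ has $x_1(t)=\cos\omega t$. Since $\Pi e^{\AI t}=e^{\AI t}\Pi=\Pi$, this gives
\[
  \Pi U\Pi=\Pi e^{\AII\ell}\Pi=(\cos\omega\ell)\,\Pi.
\]

By (\ref{eq:split}), $EUE$ is a convex combination of $\Pi U\Pi$, $\Pi UN$, $NU\Pi$ and $NUN$. The first has weight $(1-\rho)^2$ and norm $|\cos\omega\ell|$, and the others have norm at most $1$. Thus
\[
  \|EUE\|_P\le(1-\rho)^2|\cos\omega\ell|+1-(1-\rho)^2,
\]
which is (\ref{eq:key}).\hfill\QED

\section*{Proof of Theorem~\ref{thm:sw}}

Since $0<\rho(\epsilon/2)<1$ and $0<\omega\epsilon<\pi/2$, we have $0<\gamma<1$. Let $s_k=kT+\epsilon/2$. On $[s_k,s_{k+1}]$, the system spends a time at least $\epsilon/2$ in Mode~I, then a time $\ell\in[\epsilon,T-\epsilon]$ in Mode~II, and then a time $\epsilon/2$ in Mode~I. As $\omega T<\pi$, we have $\omega\epsilon\le\omega\ell\le\pi-\omega\epsilon$, and so $|\cos\omega\ell|\le\cos\omega\epsilon$. Lemma~\ref{lem:split} with $\tau=\epsilon/2$ gives
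\[
  \|\Phi(s_{k+1},s_k)\|_P\le\gamma.
\]
An interval $[s,t]$ contains at least $(t-s)/T-2$ of the intervals $[s_k,s_{k+1}]$, and the energy does not increase on the rest of it. Hence
\[
  \|\Phi(t,s)\|_P\le\gamma^{(t-s)/T-2}=\gamma^{-2}e^{-\lambda(t-s)}.
\]
Passing to the Euclidean norm costs a factor $\sqrt{\kappa(P)}$, which proves a). Parts b) and c) follow from Section~\ref{sec:reduction}, since $|\mu|=\frac12$.\hfill\QED

\begin{thebibliography}{9}

\bibitem{cao}
D.~Cao, S.~Jiang, X.~Yu, and F.~Z. Peng, ``Low-cost semi-Z-source inverter for single-phase photovoltaic systems,'' \emph{IEEE Trans. Power Electron.}, vol.~26, no.~12, pp.~3514--3523, 2011.

\bibitem{hmd}
H.~Haimovich, R.~H. Middleton, and L.~De~Nicol\'o, ``Large-signal stability conditions for semi-quasi-Z-source inverters: switched and averaged models,'' arXiv:1306.0832, 2013.

\bibitem{dhm}
L.~De~Nicol\'o, H.~Haimovich, and R.~H. Middleton, ``Ideal switched-model dynamic stability conditions for semi-quasi-Z-source inverters,'' \emph{Automatica}, vol.~63, pp.~47--59, 2016.

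\bibitem{mhg}
J.~L. Mancilla-Aguilar, H.~Haimovich, and R.~A. Garc\'ia, ``Global stability results for switched systems based on weak Lyapunov functions,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~6, pp.~2764--2777, 2017.

\bibitem{hm}
H.~Haimovich and J.~L. Mancilla-Aguilar, ``A characterization of integral ISS for switched and time-varying systems,'' arXiv:1702.00057, 2017.

\bibitem{mg}
J.~L. Mancilla-Aguilar and R.~A. Garc\'ia, ``Uniform asymptotic stability of switched nonlinear time-varying systems and detectability of reduced limiting control systems,'' arXiv:1711.03839, 2017.

\bibitem{lpw}
D.~A. Levin, Y.~Peres, and E.~L. Wilmer, \emph{Markov Chains and Mixing Times}. American Mathematical Society, 2009.

\bibitem{bgm}
C.~Badea, S.~Grivaux, and V.~M\"uller, ``The rate of convergence in the method of alternating projections,'' \emph{St. Petersburg Math. J.}, vol.~23, pp.~413--434, 2012.

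\bibitem{jn}
P.~Jouan and S.~Naciri, ``Convergence rate of nonlinear switched systems,'' arXiv:1511.01737, 2015.

\end{thebibliography}

\end{document}
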